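\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Ch}{\mathbf{C}}
\newcommand{\TD}{\mathsf{TD}}
\newcommand{\TM}{\mathsf{TM}}
\newcommand{\Slvs}{\Sigma_{\mathsf{lvs}}}
\newcommand{\Swsls}{\Sigma_{\mathsf{wsls}}}
\newcommand{\Sloc}{\Sigma_{\mathsf{local}}}
\newcommand{\td}[1]{#1\text{-}\TD}
\newcommand{\step}[1]{\smallskip\noindent\textit{\underline{Step (#1).}}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{The Exact Complexity of Preference-Based Sequential Teaching}
\author{Claude}
\date{Autonomous unpublished manuscript}

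\begin{document}
\maketitle

\begin{abstract}
In preference-based sequential teaching, a teacher presents labeled examples one at a time to a learner whose next hypothesis depends on its current hypothesis and on the version space. Mansouri, Chen, Vartanian, Zhu, and Singla proved that every finite class of VC dimension $d$ has a collusion-free learner of this kind that can be taught with $d$ examples. We determine the optimal number of examples exactly, for every finite class: it is the least $k$ for which the hypotheses can be matched to distinct length-$k$ sequences of version spaces. From this formula we obtain the upper bound $\lceil\rho\rceil$, where $\rho$ is the least number such that the class induces at most $(m+1)^\rho$ labelings on any $m$ instances. The exponent $\rho$ never exceeds $d$ and can be as small as $d/\log(d+1)$. Every class has a restriction on which the new bound is tight up to a factor $1+o(1)$. We also show that $(1+o(1))\rho$ examples suffice for win-stay-lose-shift learners, and that $(1+o(1))\log N/\log\log N$ examples suffice on any class of size $N$ for learners whose preferences ignore the version space. Finally, we prove the sub-additivity conjecture of Mansouri et al., and show that the powerset class on $d$ instances has complexity $(1+o(1))d/\log d$ in all three sequential models.
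\end{abstract}

\section{Introduction}\label{sec:intro}

Machine teaching asks how many examples are needed to convey a hypothesis when the examples are chosen by a teacher who knows it \citep{gk95}. The answer depends on the learner, and on how much coordination between the two parties is permitted. The usual yardstick for a teaching model is the VC dimension $d$ of the hypothesis class.

For batch models that are collusion-free in the sense of \citet{gm96}, the comparison with $d$ has recently been settled. The recursive teaching dimension \citep{zilles11} and the no-clash teaching dimension \citep{ksz19} are $O(d^2)$ by a result of \citet{hu17}. Matching lower bounds were given by \citet{clw26} for the former and by \citet{benevides26} for both; see also \citet{hs26}. If the Goldman--Mathias condition is relaxed to an antichain condition, then $d$ examples suffice, although the powerset class still needs more than $0.22d$ for large $d$ \citep{mssz22}.

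Sequential learners can do better than collusion-free batch learners. \citet{chen18} considered learners whose preferences depend on their current hypothesis. These form the family $\Sloc$. \citet{mansouri19,mansouri20} introduced the larger family $\Slvs$, in which preferences may also depend on the version space, together with a sequential notion of collusion-freeness. Their main theorem bounds the teaching complexity by $O(d^2)$ for $\Sloc$ and by $O(d)$ for $\Slvs$. The proof of the second bound uses at most $d$ examples, with a learner from the win-stay-lose-shift family $\Swsls$. That work left the true complexity undetermined even for the powerset class, where its bounds are $\Omega(d/\log d)$ and $O(d)$. It also conjectured that the complexity for $\Slvs$ is sub-additive over disjoint domains.

Closest to our method is the work of \citet{st23,st25}, who characterize the teaching dimension of maximum a posteriori learners by matchings between hypotheses and ordered or unordered samples. Matchings are also used by \citet{ksz19} and \citet{mssz22}. We borrow this point of view. The learner of Simon and Telle reads the whole sample and need not be collusion-free. Ours remembers only one hypothesis and the version space, and it must be collusion-free. Most of our work goes into realizing a matching under these two constraints.

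\begin{table}[t]
\centering\small
\begin{tabular}{l|c|c|c}
Family & $\Sloc$ & $\Swsls$ & $\Slvs$\\
\midrule
\citet{mansouri20} & $O(d^2)$ & $d$ & $d$\\[1mm]
This paper & $(1+o(1))\frac{\log N}{\log\log N}$ & $\min\{2\lceil\rho\rceil,(1+o(1))\rho\}$ & exactly $\TM$; $\TM\le\lceil\rho\rceil$\\[1mm]
 & Theorem~\ref{thm:local} & Theorem~\ref{thm:wsls} & Theorems~\ref{thm:exact} and~\ref{thm:growth}
\end{tabular}
\caption{Upper bounds for a class of size $N$, VC dimension $d$, and growth exponent $\rho\le d$.}
\label{tab:overview}
\end{table}

\subsection{Overview of Main Results}

Our results, which Table~\ref{tab:overview} compares with the earlier bounds, are the following.
\begin{itemize}
\item The teaching complexity for $\Slvs$ equals a matching parameter $\TM$, for every finite class and every initial hypothesis (Section~\ref{sec:exact}).
\item This complexity is at most $\lceil\rho\rceil$, where $\rho$ is the growth exponent of the class. The bound implies the earlier bound $d$. For each class, it is optimal up to a factor $1+O(1/\log(2\rho))$ among all bounds that do not increase when instances are deleted (Section~\ref{sec:growth}).
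\item Asymptotically the same bound holds for win-stay-lose-shift learners without ties. For $\Sloc$ we find the optimal bound in terms of the class size, including its leading constant (Section~\ref{sec:restricted}).
\item The sub-additivity conjecture is true, and collusion-freeness costs at most one example. The worst case for $\Slvs$ and $\Swsls$ over classes of VC dimension $d$ on $n$ instances is $\Theta(d\log(2n/d)/\log n)$. Threshold networks can be taught with one example per parameter, although their VC dimension can be larger by a logarithmic factor (Section~\ref{sec:properties}).
\end{itemize}
The proofs of the four theorems use no outside results other than Hall's marriage theorem. Sauer's lemma is used to compare them with bounds in terms of $d$.

\section{The Sequential Teaching Model}\label{sec:model}

We work in the model of \citet{mansouri20}. Logarithms are to base two unless written $\ln$.

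\paragraph{Hypotheses and examples.}
Let $\cX$ be a set of $n$ instances, and let $\cH\subseteq\{0,1\}^{\cX}$ be a class of $N\ge2$ hypotheses. An example $z=(x,y)\in\cX\times\{0,1\}$ is \emph{consistent} with $h$ if $h(x)=y$. For $G\subseteq\cH$, we write $G[z]$ for the set of members of $G$ consistent with $z$, and $G[S]$ for the set of those consistent with every example of a sequence $S$. Two sets \emph{meet} if they intersect.

\paragraph{The learner.}
A preference function is a map $\sigma:\cH\times2^{\cH}\times\cH\to\mathbb{R}$, with smaller values preferred. For a nonempty $V\subseteq\cH$ and a hypothesis $h$, its \emph{choice set} is
\[
\Ch_\sigma(V,h)=\argmin_{h'\in V}\sigma(h';V,h).
\]
Any rule that assigns a nonempty subset of $V$ to each pair $(V,h)$ arises in this way: let $\sigma$ be $0$ on that subset and $1$ elsewhere.

\paragraph{The protocol.}
The learner begins with a hypothesis $h_0$ and the version space $V_0=\cH$. In round $t$ the teacher presents an example $z_t$ consistent with the target. Examples may be repeated. The version space becomes $V_t=V_{t-1}[z_t]$, and the learner adopts some $h_t\in\Ch_\sigma(V_t,h_{t-1})$, which the teacher observes.

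\section{Measures of Complexity}\label{sec:complexity}

This section recalls the teaching dimension of a family of preference functions, and introduces the parameter that will replace the VC dimension.

\subsection{Teaching Dimension and Collusion-free Families}

The cost of teaching a target $g$ from the state $(V,h)$ is
\[
D_\sigma(V,h,g)=
\begin{cases}
1 & \text{if }\Ch_\sigma(V[z],h)=\{g\}\text{ for some }z,\\
1+\min\limits_z\ \max\limits_{h'\in\Ch_\sigma(V[z],h)}D_\sigma(V[z],h',g) & \text{otherwise,}
\end{cases}
\]
where $z$ ranges over the examples consistent with $g$. In other words, it is the least number of examples with which the teacher can force the choice set to be $\{g\}$, however ties are broken. For a preference function $\sigma$ and a family $\Sigma$, put
\[
\TD_{\cX,\cH,h_0}(\sigma)=\max_{g\in\cH}D_\sigma(\cH,h_0,g),
\qquad
\td{\Sigma}_{\cX,\cH,h_0}=\min_{\sigma\in\Sigma}\TD_{\cX,\cH,h_0}(\sigma).
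\]
We drop the subscripts when they are clear.

\begin{definition}[Collusion-free preference; \citealp{mansouri20}]\label{def:cf}
A preference function $\sigma$ is \emph{collusion-free} if, whenever the learner has the choice set $\Ch_\sigma(V,h)=\{g\}$, we have $\Ch_\sigma(V[S],g)=\{g\}$ for every sequence $S$ consistent with $g$.
\end{definition}

Our constructions satisfy this condition at all pairs $(V,h)$, and our lower bounds use it only at pairs that occur in the protocol. We consider three families:
\begin{itemize}
\item $\Slvs$ consists of all collusion-free preference functions.
\item $\Swsls$ consists of the functions for which $h$ is always the unique minimizer of $\sigma(\cdot\,;V,h)$ over $\cH$. These are automatically collusion-free.
\item $\Sloc$ consists of the collusion-free functions that do not depend on $V$.
\end{itemize}
A lower bound for $\Slvs$ therefore applies to all three.

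\subsection{The Growth Exponent}

For $Y\subseteq\cX$, let $\cH_{|Y}$ be the set of restrictions of hypotheses to $Y$. For $0\le m\le n$, let $\pi(m)=\max_{|Y|=m}|\cH_{|Y}|$. The VC dimension $d$ is the largest $m$ with $\pi(m)=2^m$.

\begin{definition}[Growth exponent]
The \emph{growth exponent} of $\cH$ is
\[
\rho=\rho(\cH)=\max_{1\le m\le n}\frac{\log\pi(m)}{\log(m+1)},
\]
the least number such that $\pi(m)\le(m+1)^\rho$ for all $m$.
\end{definition}

Sauer's lemma \citep{sauer72} states that $\pi(m)\le\sum_{i\le d}\binom mi$. This sum is at most $(m+1)^d$, and at most $(em/d)^d$ when $m\ge d$. Together with $\pi(d)=2^d$, this gives
\begin{equation}\label{eq:rho-d}
1\le\frac{d}{\log(d+1)}\le\rho\le d.
\end{equation}
The powerset class $\{0,1\}^d$ has $\rho=d/\log(d+1)$.

Following \citet{mansouri20}, we call $Y\subseteq\cX$ \emph{compact-distinguishable} on a nonempty $G\subseteq\cH$ if $Y$ is inclusion-minimal subject to $|G_{|Y}|=|G|$. Part (ii) of the next lemma is essentially from that paper.

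\begin{lemma}\label{lem:compact}
Let $Y$ be compact-distinguishable on $G$, and let $m=|Y|$.
\begin{enumerate}[(i)]
\item For each $x\in Y$, some two members of $G$ differ at $x$ and agree on $Y\setminus\{x\}$.
\item The $2m$ sets $G[(x,y)]$ with $x\in Y$, $y\in\{0,1\}$ are distinct, nonempty, proper subsets of $G$.
\item $|G|\le(m+1)^\rho$, and each set in (ii) has size at most $m^\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) restates minimality. For $x,x'\in Y$, the set $G[(x',y)]$ contains exactly one member of the pair for $x$ if and only if $x'=x$, and in that case the member determines $y$. This gives (ii). For (iii), the members of $G$ are distinct on $Y$, and those of $G[(x,y)]$ are distinct on $Y\setminus\{x\}$.
\end{proof}

\section{General Sequential Models}\label{sec:general}

In this section we compute $\td{\Slvs}$, and then bound it by the growth exponent.

\subsection{An Exact Formula for $\td{\Slvs}$}\label{sec:exact}

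\begin{definition}[Trajectory matching number]\label{def:tm}
A \emph{trajectory} of length $k$ is a sequence $(V_0,\dots,V_k)$ of nonempty sets such that $V_0=\cH$ and, for each $i\ge1$, $V_i=V_{i-1}[z_i]$ for some example $z_i$. Consecutive sets may be equal, and the examples are not part of the trajectory. The number $\TM(\cH)$ is the least $k\ge1$ such that, for every $G\subseteq\cH$, at least $|G|$ trajectories of length $k$ end in a set that meets $G$.
\end{definition}

A \emph{placement} of length $k$ is an injective map that sends each $g\in\cH$ to a trajectory of length $k$ whose last set contains $g$. By Hall's theorem \citep{hall35}, $\TM(\cH)$ is the least $k\ge1$ for which a placement exists. Presenting all instances shows that $\TM(\cH)\le n$.

\begin{theorem}\label{thm:exact}
For all $\cX$, $\cH$, and $h_0$, we have $\td{\Slvs}_{\cX,\cH,h_0}=\TM(\cH)$.
\end{theorem}

The main task is to turn a placement into a learner. The learner cannot see the trajectory, so we will record it in the current hypothesis. However, a hypothesis used for this purpose must also be teachable, and Definition~\ref{def:cf} then forces the learner to stay at it on certain version spaces. We rearrange the placement so that these two roles never conflict. This takes one definition and two lemmas.

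Fix $k$, and regard the trajectories of length at most $k$ as the nodes of a tree, ordered by extension. The leaves are the trajectories of length $k$. Write $V_u$ for the last set of the node $u$. Distinct children of a node have distinct last sets. Given a placement, let $T_u\subseteq V_u$ be the set of hypotheses placed at or below $u$. A \emph{rearrangement below $u$} yields a new placement by relocating members of $T_u$ among the leaves below $u$. It does not change $T_u$.

\begin{definition}[Tight child]
A child $c$ of $u$ is \emph{tight} for $g$ if $g\in V_c$ and no child $c'$ of $u$ satisfies $g\in V_{c'}\subsetneq V_c$.
\end{definition}

If $|V_u|\ge2$ and $c$ is tight for $g$, then $V_c\subsetneq V_u$, because some example separates $g$ from another member of $V_u$.

\begin{lemma}\label{lem:exchange}
Let $c$ be a child of $u$. Each of the following can be done by a rearrangement below $u$.
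\begin{enumerate}[(i)]
\item If $T_c=\emptyset$ and $g\in T_u\cap V_c$, put $g$ into $T_c$, relocating no other hypothesis.
\item If $g\in T_c$, put $g$ into $T_e$ for a child $e$ that is tight for $g$ and has $V_e\subseteq V_c$. At most one other hypothesis is relocated, and it is a former member of $T_e$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), use the leaf obtained from $c$ by repeating the last example. For (ii), choose a child $e$ with $V_e$ minimal subject to $g\in V_e\subseteq V_c$. Then $e$ is tight for $g$, and we may assume $e\ne c$. Let $\ell$ be the leaf of $g$, and let $S$ be a sequence of examples that leads from $c$ to $\ell$. The same sequence leads from $e$ to a leaf $\ell'$ with
\[
g\in V_{\ell'}=V_e[S]\subseteq V_c[S]=V_\ell .
\]
Place $g$ at $\ell'$. If $\ell'$ was occupied, its occupant belongs to $V_\ell$, and we place it at $\ell$.
\end{proof}

\begin{lemma}\label{lem:three}
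Let $|T_u|\ge3$ and $p\in T_u$. After a rearrangement below $u$, there are $a_0,a_1\in T_u$ such that $p,a_0,a_1$ are placed under three distinct children of $u$, each tight for the respective hypothesis.
\end{lemma}

\begin{proof}
If some child $c$ has $V_c\cap T_u=\{p\}$, then $T_c\subseteq\{p\}$, and by Lemma~\ref{lem:exchange}(i) we may assume $p\in T_c$. Whether or not there is such a child, now use Lemma~\ref{lem:exchange}(ii) to put $p$ under a child $e$ that is tight for $p$. We choose an instance $x$ as follows.
\begin{itemize}
\item If $V_e\cap T_u=\{p\}$, let $x$ separate two members of $T_u\setminus\{p\}$.
\item Otherwise, let $x$ separate $p$ from another member of $V_e\cap T_u$. By our first step, in this case no child $c$ has $V_c\cap T_u=\{p\}$.
\end{itemize}
For $y\in\{0,1\}$, let $c_y$ be the child with last set $V_u[(x,y)]$. In both cases $V_{c_y}$ meets $T_u\setminus\{p\}$. Moreover,
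\begin{equation}\label{eq:avoid}
\text{if $c$ is a child, $V_c\subseteq V_{c_y}$, and $V_c$ meets $T_u\setminus\{p\}$, then $c\ne e$.}
\end{equation}
Indeed, $V_e$ misses $T_u\setminus\{p\}$ in the first case, and $V_e$ contains both labels of $x$ in the second.

Do the following for $y=0$ and then for $y=1$. If $T_{c_y}$ is empty, put a member of $(V_{c_y}\cap T_u)\setminus\{p\}$ into it. Choose $a_y\in T_{c_y}$. Since $c_y\ne e$ by \eqref{eq:avoid}, we have $a_y\ne p$. Put $a_y$ under a child $e_y$ that is tight for $a_y$ and has $V_{e_y}\subseteq V_{c_y}$. Again $e_y\ne e$ by \eqref{eq:avoid}. Round $y$ relocates only members of $V_{c_y}\setminus\{p\}$. Hence neither round disturbs $p$, and round $1$ does not disturb $a_0$. Finally, $e_0\ne e_1$ because $V_{c_0}$ and $V_{c_1}$ are disjoint.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
For the lower bound, let $\sigma$ be collusion-free with $\TD(\sigma)=k<\infty$. Let the learner break ties by a fixed order on $\cH$. Its current hypothesis is then a function of the trajectory. For each target $g$, the teacher reaches the choice set $\{g\}$ within $k$ rounds. If the teacher then repeats the last example until round $k$, the learner stays at $g$ by Definition~\ref{def:cf}. The resulting trajectory determines $g$, so we have a placement of length $k$.

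For the upper bound, fix a placement of length $k=\TM(\cH)$. We (i) attach a set $A_u\subseteq V_u$ to each node of a subtree, (ii) define the choice sets, and (iii) check collusion-freeness and the teaching cost.

\step{i} We select a subtree of \emph{kept} nodes from the top down. Each kept node $u$ other than the root has a \emph{reserved} hypothesis $p_u\in T_u$. At the root, put $A_u=\{h_0\}$, and use Lemma~\ref{lem:exchange}(ii) to place $h_0$ under a child that is tight for it. Keep all children $c$ with $T_c\neq\emptyset$. Reserve $h_0$ in its child, and an arbitrary member of $T_c$ in each other kept child $c$. Any other kept node $u$ is treated according to the size of $T_u$.
\begin{description}
\item[Type 1: $T_u=\{p_u\}$.] Put $A_u=\{p_u\}$, and keep no child.
\item[Type 2: $T_u=\{p_u,g\}$ with $g\ne p_u$.] Put $A_u=\{g\}$. Keep a single child $c$ with $p_u\in V_c$ and $g\notin V_c$. Disregard the placement below $u$, and declare $T_c=\{p_u\}$ and $p_c=p_u$.
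\item[Type 3: $|T_u|\ge3$.] Apply Lemma~\ref{lem:three} with $p=p_u$, and put $A_u=\{a_0,a_1\}$. Keep all children $c$ with $T_c\ne\emptyset$. Reserve $p_u,a_0,a_1$ in their three children, and an arbitrary member of $T_c$ in each other kept child $c$.
\end{description}
A node of type 2 or 3 is not a leaf, since the placement is injective. Call these nodes and the root \emph{inner}. The construction has two properties.

First, the sets $A_u$ of the inner nodes are pairwise disjoint. For incomparable nodes, this holds because $A_u\subseteq T_u$. Suppose that $u$ is a proper ancestor of an inner node $v$. Then $u$ is the root or has type 3, so each member of $A_u$ is reserved in its child of $u$. A reserved hypothesis remains reserved at every kept descendant that receives it. Hence $A_u\cap T_v\subseteq\{p_v\}$, whereas $p_v\notin A_v$.

Second, for each $g\in\cH$ there is exactly one kept node $w(g)$, other than the root, with $A_{w(g)}=\{g\}$. Indeed, the kept nodes $u$ with $g\in T_u$ form a path from the root. This path ends either at a node of type 1, or at a node of type 2 where $g$ is not reserved. Its last node is $w(g)$.

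\step{ii} Define the choice sets by three rules.
\begin{enumerate}[(R1)]
\item $\Ch(V_c,h)=A_c$ if $u$ is inner, $h\in A_u$, and $c$ is a kept child of $u$.
\item $\Ch(V,g)=\{g\}$ if $g\in V\subseteq V_{w(g)}$.
\item $\Ch(V,h)=V$ for all remaining pairs.
\end{enumerate}
Rule (R1) is unambiguous, because $h$ determines $u$, and then $V_c$ determines $c$.

Suppose that (R1) and (R2) apply to the same pair. That is, $u$ is inner, $g\in A_u$, and a kept child $c$ of $u$ has $g\in V_c\subseteq V_{w(g)}$. The node $u$ does not have type 2, since then its kept child would omit $g$. So $g$ is reserved in a child $e$ of $u$ that is tight for $g$, and $w(g)$ lies at or below $e$. From $g\in V_c\subseteq V_{w(g)}\subseteq V_e$ and tightness, we get $c=e$ and $V_{w(g)}=V_e$. If $e$ had type 2 or 3, it would pass $p_e=g$ to a child with a strictly smaller last set, and then $V_{w(g)}\subsetneq V_e$. So $e$ has type 1 and $A_c=\{g\}$. The two rules therefore agree.

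\step{iii} Suppose that $\Ch(V,h)=\{g\}$. If this comes from (R1), then $V=V_{w(g)}$. If it comes from (R2), then $V\subseteq V_{w(g)}$. If it comes from (R3), then $V=\{g\}$. In each case (R2) gives $\Ch(V',g)=\{g\}$ whenever $g\in V'\subseteq V$. So the learner is collusion-free.

To teach $g$, present examples that follow the path from the root to $w(g)$. There are at most $k$ of them, and they are consistent with $g$ because $g\in V_{w(g)}$. By (R1) and induction, the choice set on arrival at each node $u$ of the path is $A_u$, however earlier ties were broken. At $w(g)$ it is $\{g\}$.
\end{proof}

\paragraph{Remark.}
It follows that $\td{\Slvs}$ does not depend on $h_0$. The proof also shows that the optimum is attained by a teacher who ignores the learner's feedback.

\subsection{Complexity Results}\label{sec:growth}

By \eqref{eq:rho-d}, the next theorem strengthens the bound $\td{\Slvs}\le d$ of \citet{mansouri20}.

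\begin{theorem}\label{thm:growth}
For all $\cX$, $\cH$, and $h_0$, we have $\td{\Slvs}_{\cX,\cH,h_0}\le\lceil\rho\rceil$. Conversely, there is a set $Y\subseteq\cX$ such that, for every $h\in\cH_{|Y}$,
\[
\td{\Slvs}_{Y,\cH_{|Y},h}\ \ge\ \Bigl(1-\frac1{\log(2\rho)}\Bigr)\rho .
\]
\end{theorem}

\begin{proof}
Let $k=\lceil\rho\rceil$. We claim that for every trajectory $u$, every nonempty $G\subseteq V_u$, and $0\le t\le k$, at least $|G|^{t/k}$ extensions of $u$ by $t$ steps end in a set that meets $G$.

We use induction on $t$. The claim is clear if $t=0$ or $|G|=1$. Otherwise let $Y$ be compact-distinguishable on $G$, with $m=|Y|\ge1$. By Lemma~\ref{lem:compact}, the $2m$ sets $V_u[(x,y)]$ with $x\in Y$ are distinct, and $|G[(x,y)]|^{1/k}\le m$. So the number of extensions is at least
\[
\sum_{x\in Y}\sum_{y\in\{0,1\}}|G[(x,y)]|^{(t-1)/k}
\ \ge\ \frac1m\sum_{x\in Y}\Bigl(|G[(x,0)]|^{t/k}+|G[(x,1)]|^{t/k}\Bigr)
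\ \ge\ |G|^{t/k}.
\]
The last step uses the sub-additivity of $s\mapsto s^{t/k}$. The claim for $u=(\cH)$ and $t=k$ gives $\TM(\cH)\le k$, and Theorem~\ref{thm:exact} applies.

For the converse, there are at most $(2n)^k$ trajectories of any length $k$. Hence every class satisfies the counting bound
\begin{equation}\label{eq:count}
\td{\Slvs}\ \ge\ \frac{\log N}{\log(2n)},
\end{equation}
a version of which appears in \citet{mansouri20}. Choose $m\ge1$ and a set $Y$ of size $m$ with $|\cH_{|Y}|=(m+1)^\rho$. For $\cH_{|Y}$, the bound \eqref{eq:count} is $\rho\log(m+1)/\log(2m)\ge\rho(1-1/\log(2m))$. Finally $m\ge\rho$, because $2^\rho\le(m+1)^\rho\le2^m$.
\end{proof}

\section{Restricted Sequential Models}\label{sec:restricted}

The learner of Theorem~\ref{thm:exact} uses ties, after which Definition~\ref{def:cf} allows it to leave a hypothesis that is still consistent. In this section we show that the improvement over the VC dimension does not depend on this freedom. All learners below have strict preferences and belong to $\Swsls$.

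A \emph{move} at $h$ is a sequence of examples of which the last, and no other, is inconsistent with $h$. A win-stay-lose-shift learner at $h$ changes its hypothesis exactly once during a move, at the end.

\subsection{Complexity Results for $\Swsls$}

\begin{theorem}\label{thm:wsls}
For all $\cX$, $\cH$, and $h_0$, we have $\td{\Swsls}\le2\lceil\rho\rceil$. Moreover, for every $\varepsilon>0$ there is a constant $C_\varepsilon$, depending only on $\varepsilon$, such that $\td{\Swsls}\le(1+\varepsilon)\rho+C_\varepsilon$.
\end{theorem}

The proof is in Appendix~\ref{app:wsls}. It grows a tree whose edges are moves, labels the internal nodes greedily with distinct hypotheses, and matches the remaining hypotheses to the leaves. To verify Hall's condition we distinguish two situations. A target that differs from the learner's hypothesis in many places can use many moves of length one. If all targets differ from it in few places, then the version space determines most short sets of consistent examples, and this supplies many longer moves.

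\subsection{Complexity Results for $\Sloc$}

\begin{theorem}\label{thm:local}
For all $\cX$, $\cH$, $h_0$, and every integer $K\ge2$, there is $\sigma\in\Sloc\cap\Swsls$ with
\[
\TD(\sigma)\le\frac{\log N}{\log K}+(2K+1)\log K+31 .
\]
In particular, $\td{\Sloc}\le(1+o(1))\log N/\log\log N$ as $N\to\infty$.
\end{theorem}

The proof is in Appendix~\ref{app:local}. By \eqref{eq:count}, the powerset class shows that the leading constant is optimal. This bound depends on the size of the class. We do not prove a bound for $\Sloc$ that is linear in $\rho$.

\section{Properties of the Sequential Teaching Complexity}\label{sec:properties}

We now derive consequences for disjoint unions, for the notion of collusion-freeness, and for specific classes.

\subsection{Sub-additivity of $\td{\Slvs}$}

Let $\cH^a$ and $\cH^b$ be classes over disjoint sets $\cX^a$ and $\cX^b$. Write $h^a\uplus h^b$ for the common extension of $h^a$ and $h^b$, and $\cH^a\uplus\cH^b$ for the class of all such extensions. \citet[Section~6.2]{mansouri20} proved the following inequality for $\Swsls$ and conjectured it for $\Slvs$.

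\begin{corollary}
For all $h_0^a\in\cH^a$ and $h_0^b\in\cH^b$,
\[
\td{\Slvs}_{\cX^a\cup\cX^b,\,\cH^a\uplus\cH^b,\,h_0^a\uplus h_0^b}
\ \le\ \td{\Slvs}_{\cX^a,\cH^a,h_0^a}+\td{\Slvs}_{\cX^b,\cH^b,h_0^b}.
\]
\end{corollary}

\begin{proof}
Take placements of lengths $k=\TM(\cH^a)$ and $l=\TM(\cH^b)$. If they send $g^a$ to $(V_0,\dots,V_k)$ and $g^b$ to $(W_0,\dots,W_l)$, send $g^a\uplus g^b$ to
\[
(V_0\uplus W_0,\ \dots,\ V_k\uplus W_0,\ V_k\uplus W_1,\ \dots,\ V_k\uplus W_l).
\]
This trajectory determines the two original ones. So we have a placement of length $k+l$, and Theorem~\ref{thm:exact} applies.
\end{proof}

\subsection{Collusion-freeness Costs at Most One Example}

\begin{corollary}\label{cor:collusion}
Every preference function $\sigma$, collusion-free or not, satisfies $\td{\Slvs}\le\TD(\sigma)+1$.
\end{corollary}

\begin{proof}
Let $k=\TD(\sigma)<\infty$, and break ties by a fixed order. Each $g$ is then reached by a trajectory $u(g)$ of length between $1$ and $k$, and these trajectories are distinct. If $V_{u(g)}\ne\{g\}$, append a step that strictly shrinks the last set and retains $g$. In all cases, repeat the last set until the length is $k+1$.

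Suppose that $g\ne g'$ receive the same trajectory. Its last set contains both, so a strict step was appended for both. Deleting the final repetitions and that step gives $u(g)=u(g')$, a contradiction. Hence $\TM(\cH)\le k+1$.
\end{proof}

\subsection{Teaching Complexity w.r.t.\ the Size of the Domain}

\begin{corollary}
Let $3\le d\le n$. For $\Sigma\in\{\Slvs,\Swsls\}$, the largest value of $\td{\Sigma}$ over classes of VC dimension $d$ on $n$ instances is
\[
\Theta\Bigl(\frac{d\log(2n/d)}{\log n}\Bigr).
\]
For each fixed $c$, the same holds for $\Sloc$ in the range $n\le d^c$.
\end{corollary}

\begin{proof}
Put $\phi(m)=d\ln(em/d)/\ln m=d\,(1-(\ln d-1)/\ln m)$, which is increasing because $d\ge3$. For $m\ge d$, Sauer's lemma gives $\ln\pi(m)/\ln(m+1)\le\phi(m)$. For $m<d$, this ratio is at most $d/\log(d+1)\le\phi(d)$. So $1\le\rho\le\phi(n)$, and Theorems~\ref{thm:growth} and~\ref{thm:wsls} give the upper bound. For $\Sloc$, use Theorem~\ref{thm:local} with $\log N\le d\log(en/d)$ and $\log\log N\ge\log d\ge(\log n)/c$.

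For the lower bound, apply \eqref{eq:count} to the class of hypotheses with at most $d$ positive instances. Its size is at least $\max\{2^d,(n/d)^d\}\ge(2n/d)^{d/2}$.
\end{proof}

\begin{corollary}
The powerset class $\{0,1\}^d$ has teaching complexity $(1+o(1))d/\log d$ for each of $\Sloc$, $\Swsls$, and $\Slvs$. For $\Slvs$, the exact value is the least $k$ such that
\[
\sum_{j=1}^{\min\{k,d\}}\binom{k-1}{j-1}\,2^j\,\frac{d!}{(d-j)!}\ \ge\ 2^d .
\]
\end{corollary}

\begin{proof}
The first statement follows from Theorem~\ref{thm:local} and \eqref{eq:count}. The sum counts the trajectories of length $k$ by their number $j$ of strict steps, the first step being always strict. So the inequality is necessary for a placement. Conversely, assume it, and let each trajectory spread unit weight evenly over its last set. By symmetry all hypotheses receive the same weight, which is at least $1$. A set $G$ receives weight only from trajectories whose last set meets it, so there are at least $|G|$ of these.
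\end{proof}

For comparison, the upper bound of \citet{mansouri20} for the powerset class is $3d/7$, when $d/7$ is a power of two.

\subsection{Composed Hypothesis Classes}

Composing classes can inflate the VC dimension by a logarithmic factor. The teaching complexity does not incur this factor, whatever the size of the finite domain.

\begin{corollary}
\begin{enumerate}[(i)]
\item If $\cH$ consists of the functions $f(h_1,\dots,h_l)$, where $f$ is a fixed Boolean function and $h_i$ ranges over a class of VC dimension $d_i$, then $\td{\Slvs}\le d_1+\dots+d_l$.
\item If $\cH$ is computed by a fixed feedforward network of linear threshold gates with $w$ parameters (weights and biases), then $\td{\Slvs}\le w$.
\end{enumerate}
Twice these bounds hold for $\Swsls$.
\end{corollary}

\begin{proof}
In (i), Sauer's lemma gives $\pi(m)\le\prod_i(m+1)^{d_i}$. For (ii) we count as in \citet{bh89}. A gate with $w_i$ parameters has VC dimension at most $w_i$. Once the outputs of the preceding gates on $m$ instances are fixed, it therefore has at most $(m+1)^{w_i}$ output patterns. So $\pi(m)\le(m+1)^w$. Now apply Theorems~\ref{thm:growth} and~\ref{thm:wsls}.
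\end{proof}

For instance, unions of $l$ half-spaces in $\mathbb{R}^p$ can be taught with $l(p+1)$ examples on any finite domain, while their VC dimension is $\Omega(pl\log l)$ for $p\ge4$ \citep{cmk19}. Likewise, threshold networks can have VC dimension $\Omega(w\log w)$ \citep{maass94}.

\paragraph{Remark on computation.}
By Theorem~\ref{thm:exact}, deciding whether $\td{\Slvs}\le k$ requires no search over preference functions. It is a matching problem in a bipartite graph with $N$ vertices on one side and at most $(2n)^k$ on the other.

\section{Conclusion and Future Work}

We determined the teaching complexity of general collusion-free sequential learners, and showed that its worst case over the restrictions of a class is asymptotic to the growth exponent. The latter statement also holds for win-stay-lose-shift learners.

Corollary~\ref{cor:collusion} shows that Definition~\ref{def:cf} hardly restricts a learner whose preferences may depend on the version space. This is a reason to study the smaller families further. We do not know an exact formula for $\td{\Swsls}$ or $\td{\Sloc}$, nor whether $\td{\Swsls}\le\rho+O(1)$. Our proofs also use finiteness, for instance in the choice of tight children, and we have not treated infinite classes.

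\appendix

\section{Supplementary Materials for Section~\ref{sec:restricted}: Proof of Theorem~\ref{thm:wsls}}\label{app:wsls}

We first construct a tree, then count its leaves, and finally read off the preference function.

\subsection{The Tree of Moves}

For $h\in V$, a \emph{successor} of $(V,h)$ is a nonempty set $V[S]$, where $S$ is a move at $h$. Its \emph{cost} is the least length of a move that produces it.

Fix an integer $B\ge1$. We build a tree in which each node $u$ has a set $V_u$ and a nonnegative integer budget. Each node of positive budget also has a label $h_u\in V_u$. The root has the set $\cH$, the budget $B$, and the label $h_0$. Process the labeled nodes in any order. For a labeled node $u$ of budget $\beta$, and for each successor $V'$ of $(V_u,h_u)$ of cost $j\le\beta$, create a child $c$ with $V_c=V'$, cost $j_c=j$, and budget $\beta-j$. If $\beta-j=0$, call $c$ a \emph{leaf}. Otherwise label $c$ with a member of $V_c$ that is not yet a label, and discard $c$ if there is none. Only nodes of budget zero count as leaves.

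Let $U$ be the set of hypotheses that are not labels when the process ends. The set of a discarded node is disjoint from $U$. For $G\subseteq U\cap V_u$, let $\lambda_u(G)$ be the number of leaves at or below $u$ whose sets meet $G$. If $u$ is labeled, then $h_u\notin G$, and
\[
\lambda_u(G)=\sum_{c\text{ child of }u}\lambda_c(G_c),\qquad\text{where }G_c=G\cap V_c .
\]
Each $G_c$ is contained in $G[z]$ for some example $z$ inconsistent with $h_u$, namely the last example of a move that produces $V_c$.

\begin{lemma}\label{lem:branch}
Let $u$ have budget at least $2$, let $G\subseteq U\cap V_u$, and let $z$ be inconsistent with $h_u$. Let $g\in W=G[z]$, and let $Y$ be compact-distinguishable on $W$. Then $g\in V_c$ for at least $|Y|+1$ children $c$ of cost at most $2$. At least $|\{x\in Y:g(x)\ne h_u(x)\}|$ of them have cost $1$.
\end{lemma}

\begin{proof}
For $x\in Y$ put $z_x=(x,g(x))$. Use the move $(z_x)$ if $g(x)\ne h_u(x)$, and the move $(z_x,z)$ otherwise. Use also the move $(z)$. The resulting successors contain $g\in U$, so none is discarded. Their intersections with $W$ are the sets $W[z_x]$ and $W$, which are distinct by Lemma~\ref{lem:compact}(ii).
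\end{proof}

\subsection{Counting Leaves}

\begin{lemma}\label{lem:two}
Let $k\ge\rho$ and $0\le t\le k$ be integers. If $u$ has budget at least $2t$, then $\lambda_u(G)\ge|G|^{t/k}$ for every nonempty $G\subseteq U\cap V_u$.
\end{lemma}

\begin{proof}
For $t=0$, fix $g\in G$. Every labeled node whose set contains $g$ has a child of cost $1$ whose set contains $g$. Following such children leads to a leaf.

Let $t\ge1$. Consider only the children $c$ with $j_c\le2$ and $G_c\ne\emptyset$, and let $b(g)$ be the number of these with $g\in G_c$. Suppose that $g\in G_c\subseteq G[z]$, with $z$ inconsistent with $h_u$, and let $m$ be the size of a compact-distinguishable set on $G[z]$. Lemmas~\ref{lem:compact} and~\ref{lem:branch} give $|G_c|\le(m+1)^k\le b(g)^k$. By induction on $t$,
\[
\lambda_u(G)\ \ge\ \sum_c|G_c|^{(t-1)/k}
=\sum_{g\in G}\ \sum_{c:\,g\in G_c}|G_c|^{t/k-1}\,|G_c|^{-1/k}
\ \ge\ \sum_{g\in G}|G|^{t/k-1}=|G|^{t/k}. \qedhere
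\]
\end{proof}

Now fix $\varepsilon>0$. Choose an integer $r\ge4$ with $r>1/\varepsilon$, and put $J=r+1$. Since $J/(1+\varepsilon)<r$, there is an integer $k_0\ge6$, depending only on $\varepsilon$, such that
\begin{equation}\label{eq:k0}
3r^2(m+1)^{1/(1+\varepsilon)}\le m
\quad\text{and}\quad
2\,r!\,(m+1)^{J/(1+\varepsilon)}\le m^r
\qquad\text{for all }m>k_0/2 .
\end{equation}

\begin{lemma}\label{lem:one}
Let $k\ge\max\{k_0,(1+\varepsilon)\rho\}$ and $0\le t\le k$ be integers. If $u$ has budget at least $t+J$, then $\lambda_u(G)\ge|G|^{t/k}$ for every nonempty $G\subseteq U\cap V_u$.
\end{lemma}

\begin{proof}
For $t\le J$ this follows from Lemma~\ref{lem:two}. Let $t>J$, so that $t\ge6$. For $1\le i\le k$, put $f_i(s)=s^{i/k}$ and $\Delta_i(s)=f_i(s)-f_i(s-1)$. By concavity, $\Delta_i$ is non-increasing. By induction on $t$, it suffices to prove
\begin{equation}\label{eq:goal}
F(G):=\sum_{c:\,j_c\le J}f_{t-j_c}(|G_c|)\ \ge\ f_t(|G|)
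\qquad\text{for all }G\subseteq U\cap V_u,
\end{equation}
where the sum is over children of $u$. We prove \eqref{eq:goal} by induction on $|G|$. It is trivial for $G=\emptyset$. Otherwise we find a nonempty subset of $G$ whose deletion lowers the left side at least as much as the right side. No deletion increases a term of $F$.

Write $h=h_u$. Among the examples inconsistent with $h$, choose $z$ so that $W=G[z]$ is largest, and put $s=|W|\ge1$. Then $|G_c|\le s$ for all children $c$. Let $Y$ be compact-distinguishable on $W$, and let $m=|Y|$. For $g\in W$ put $E(g)=\{x\in Y:g(x)\ne h(x)\}$.

We first record when a single hypothesis $g$ may be deleted. Its deletion lowers the right side of \eqref{eq:goal} by $\Delta_t(|G|)\le\Delta_t(s)$. If $g\in G_c$ and $j_c\le j\le2$, it lowers the term of $c$ by
\[
\Delta_{t-j_c}(|G_c|)\ \ge\ \Delta_{t-j_c}(s)\ \ge\ \frac{t-j_c}{t}\,s^{-j_c/k}\Delta_t(s)\ \ge\ \frac23\,s^{-j/k}\Delta_t(s).
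\]
The middle inequality follows by comparing the derivatives of $f_{t-j_c}$ and $f_t$ on $(s-1,s)$. Hence
\begin{equation}\label{eq:delete}
\text{$g$ may be deleted if, for some $j\in\{1,2\}$, it lies in at least $\tfrac32s^{j/k}$ sets $G_c$ with $j_c\le j$,}
\end{equation}
where the sets are counted by their index $c$. We distinguish four cases.

\smallskip\noindent\textbf{Case 1: $m=0$.}
Here $s=1$. Deleting the member of $W$ lowers the term of the child with set $V_u[z]$ by $1$, and the right side by at most $1$.

\smallskip\noindent\textbf{Case 2: $1\le m\le k/2$.}
Since $s\le2^m$ and $k\ge6$, we have $\frac32s^{2/k}\le\frac32\,2^{2m/k}\le\frac32(1+2m/k)\le m+1$. By Lemma~\ref{lem:branch} and \eqref{eq:delete} with $j=2$, any $g\in W$ may be deleted.

\smallskip\noindent\textbf{Case 3: some $g\in W$ has $|E(g)|\ge\frac32s^{1/k}$.}
By Lemma~\ref{lem:branch} and \eqref{eq:delete} with $j=1$, this $g$ may be deleted.

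\smallskip\noindent\textbf{Case 4: $m>k/2$, and $|E(g)|<\frac32s^{1/k}$ for all $g\in W$.}
We show that all of $W$ may be deleted. Since $s^{1/k}\le(m+1)^{\rho/k}\le(m+1)^{1/(1+\varepsilon)}$, the inequalities \eqref{eq:k0} give
\begin{equation}\label{eq:sparse}
|E(g)|\le\frac{m}{2r^2}\quad\text{for all }g\in W,
\qquad\text{and}\qquad
\frac{m^r}{2\,r!}\ge s^{J/k}.
\end{equation}
For each $x\in Y$, Lemma~\ref{lem:compact}(i) provides $a_x,b_x\in W$ with $x\in E(a_x)$ and $E(b_x)=E(a_x)\setminus\{x\}$. Call an $r$-element set $P\subseteq Y$ \emph{independent} if $E(a_x)\cap P=\{x\}$ for all $x\in P$, and put $W_P=\{g\in W:E(g)\cap P=\emptyset\}$.

Let $P$ be independent. For $x\in P$, the set $W_P$ contains $b_x$ but not $a_x$. For $x\in Y\setminus P$, it contains both or neither. So $W_P$ is nonempty and determines $P$. The examples $(x,h(x))$ for $x\in P$, followed by $z$, form a move of length $J$. It produces a child $c$ with $j_c\le J$ and $G_c=W_P$. Thus distinct independent sets give distinct children.

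Fix $g\in W$, and draw $x_1,\dots,x_r$ independently and uniformly from $Y$. Consider the $r^2$ events $x_i\in E(g)$ and $x_i\in E(a_{x_l})$ with $i\ne l$. By \eqref{eq:sparse}, each has probability at most $1/(2r^2)$. If none occurs, then the $x_i$ are distinct and form an independent set $P$ with $g\in W_P$. So $g$ lies in $W_P$ for at least $m^r/(2\,r!)\ge s^{J/k}$ independent sets $P$.

Deleting $W$ empties every $W_P$. It therefore lowers $F$ by at least
\[
\sum_{P}|W_P|^{(t-J)/k}\ \ge\ s^{(t-J)/k-1}\sum_P|W_P|\ \ge\ s^{(t-J)/k}\,s^{J/k}=f_t(s).
\]
By sub-additivity of $f_t$, it lowers the right side of \eqref{eq:goal} by at most $f_t(s)$.
\end{proof}

\subsection{Proof of the Theorem}

\begin{proof}[Proof of Theorem~\ref{thm:wsls}]
For the first bound, take $k=\lceil\rho\rceil$ and $B=2k$. For the second, take $k=\max\{k_0,\lceil(1+\varepsilon)\rho\rceil\}$ and $B=k+J$. Apply Lemma~\ref{lem:two} or Lemma~\ref{lem:one} at the root with $t=k$. It shows that every $G\subseteq U$ meets the sets of at least $|G|$ leaves. By Hall's theorem, we can use the members of $U$ as labels $h_c\in V_c$ of distinct leaves $c$. Every hypothesis now labels exactly one node.

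Let $\sigma(\cdot\,;V,h)$ be a strict ranking with $h$ in first place. If $h=h_u$ and $V=V_c$ for a labeled child $c$ of $u$, put $h_c$ in second place. This is unambiguous, because $h$ determines $u$ and then $V$ determines $c$. Clearly $\sigma\in\Swsls$. From the state $(V_u,h_u)$, a move that produces $V_c$ takes the learner to $(V_c,h_c)$. To teach $g\ne h_0$, present shortest moves along the path to the node labeled $g$. This takes at most $B$ examples, all consistent with $g$. The target $h_0$ takes one example.
\end{proof}

\section{Supplementary Materials for Section~\ref{sec:restricted}: Proof of Theorem~\ref{thm:local}}\label{app:local}

A learner in $\Sloc$ has a single ranking at each hypothesis. The following structure lets that ranking distinguish many moves.

\begin{definition}[Ladder]
Let $R\subseteq\cH\setminus\{h\}$. A \emph{ladder} at $h$ in $R$ is a sequence $(S_1,g_1),\dots,(S_q,g_q)$ in which each $S_i$ is a move at $h$, $g_i\in R[S_i]$, and $g_l\notin R[S_i]$ for all $l>i$. A \emph{split} of $(h,R)$ is such a ladder together with sets $R_i\subseteq R[S_i]\setminus\{g_i\}$ for which the groups $\{g_i\}\cup R_i$ partition $R$.
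\end{definition}

The hypotheses of a ladder are distinct, and every subsequence of a ladder is a ladder.

\begin{lemma}\label{lem:ladder}
Let $K\ge2$ be an integer, $h\notin R$, and $|R|>K^{2K}$. For some $j\in\{1,2\}$, there is a ladder at $h$ in $R$ that consists of $K^j$ moves of length $j$.
\end{lemma}

\begin{proof}
Build a binary decision tree by splitting $R$ on non-constant instances until all parts are singletons. Its leaves are the members of $R$, and its edges are labeled by examples. Each internal node has one \emph{agreeing} edge, consistent with $h$, and one \emph{disagreeing} edge.

Suppose that some path from the root has $K$ agreeing edges. For the $i$th of them, let $z_i$ be the example on the sibling edge, and let $g_i$ be a leaf below that sibling edge. With $S_i=(z_i)$, this is a ladder with $j=1$.

Suppose that some path from the root has $K^2+1$ disagreeing edges. Let $z$ be the example on the first. For the $i$th of the next $K^2$, define $z_i$ and $g_i$ from the sibling edge as before. Now $z_i$ is consistent with $h$, so $S_i=(z_i,z)$ is a move. The hypothesis $g_i$ is consistent with $S_i$, and $g_l$ is inconsistent with $z_i$ for $l>i$. This is a ladder with $j=2$.

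Otherwise every path has at most $a=K-1$ agreeing edges and at most $b=K^2$ disagreeing edges. By induction with Pascal's rule, the number of leaves is then at most $\binom{a+b}{a}\le(K^2+1)^{K-1}\le K^{2K}$. This contradicts the assumption on $|R|$.
\end{proof}

\begin{lemma}\label{lem:split}
Every pair $(h,R)$ with $h\notin R\ne\emptyset$ has a split whose moves have length one. If $s=|R|\ge K^{2K+1}$ for an integer $K\ge2$, then it has a split with $|S_i|\le2$ and $|R_i|\le\lceil s/K^{|S_i|}\rceil$ for all $i$.
\end{lemma}

\begin{proof}
We proceed in rounds, starting with $Q=R$. Each round chooses a nonempty ladder in $Q$. It distributes among the groups of this ladder \emph{all} members of $Q$ that are consistent with at least one of its moves, and removes them from $Q$. We stop when $Q$ is empty. The hypotheses of later rounds are inconsistent with the moves of earlier rounds, so the concatenation of the ladders is a ladder.

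A \emph{simple} round chooses $g\in Q$ and an example $z$ consistent with $g$ but not with $h$. It uses the single pair $((z),g)$ with the group $Q[z]$. Simple rounds prove the first statement. For the second, we use a simple round whenever $|Q|\le K^{2K}$. Its group then has size at most $s/K$.

If $|Q|>K^{2K}$, Lemma~\ref{lem:ladder} gives a ladder $(S_i,g_i)_{i\le q}$ in $Q$ with $q=K^j$ moves of length $j$. Put $\kappa=\lceil s/q\rceil$, and write $\Gamma(I)=\bigcup_{i\in I}Q[S_i]$ for $I\subseteq\{1,\dots,q\}$. Choose an inclusion-minimal nonempty $I$ with $|\Gamma(I)|\le\kappa|I|$. It exists because the full index set satisfies this inequality. Every proper subset $I'$ of $I$, including the empty set, has $|\Gamma(I')|\ge\kappa|I'|$.

For a nonempty $G\subseteq\Gamma(I)$, let $I_G$ be the nonempty set of those $i\in I$ for which $Q[S_i]$ meets $G$. Then $G\subseteq\Gamma(I)\setminus\Gamma(I\setminus I_G)$, and so
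\[
|G|\le\kappa|I|-\kappa|I\setminus I_G|=\kappa|I_G| .
\]
Apply Hall's theorem with $\kappa$ copies of each index in $I$. It divides $\Gamma(I)$ into disjoint groups, indexed by $I$, such that group $i$ lies in $Q[S_i]$ and has size at most $\kappa$. Finally, for each $i\in I$, transfer $g_i$ to group $i$. That group then has at most $\kappa$ members other than $g_i$. The round uses the subsequence of the ladder indexed by $I$, with these groups.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Start from $(h_0,\cH\setminus\{h_0\})$. Given $(h,R)$ with $R\ne\emptyset$, choose a split by Lemma~\ref{lem:split} as follows, and recurse on the pairs $(g_i,R_i)$.
\begin{enumerate}[(1)]
\item If $|R|\ge K^{2K+1}$, use the second statement with the parameter $K$.
\item If $32\le|R|<K^{2K+1}$, use it with the parameter $2$.
\item If $|R|\le31$, use the first statement.
\end{enumerate}
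Every hypothesis $h$ is the first entry of exactly one pair. Let its ranking be $h,g_q,g_{q-1},\dots,g_1$, followed by all other hypotheses in any order, where $q=0$ if $R=\emptyset$. These rankings define $\sigma\in\Sloc\cap\Swsls$.

Suppose that the learner is at $h$, the version space contains $R$, and the target lies in the group $\{g_i\}\cup R_i$. The teacher presents $S_i$, which is consistent with the target. The learner stays at $h$ until the last example. At that point $h$ and all $g_l$ with $l>i$ have been eliminated, while $g_i$ has not. So the learner adopts $g_i$, and the version space contains $R_i$. Repeating this reaches any target other than $h_0$. The target $h_0$ takes one example.

It remains to count. After $t$ examples in phase (1), the current set $R$ has size at most $\lceil N/K^t\rceil$. If a further move of this phase follows, then $N/K^t\ge K^2$, that is, $t+2\le\log N/\log K$. So phase (1) uses at most $\log N/\log K$ examples. By the same argument, phase (2) uses at most $(2K+1)\log K$ examples. In phase (3) each example decreases $|R|$, so there are at most $31$ of them.

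For the asymptotic statement, put $L=\log N$ and, for large $L$, take $K=\lceil L/\log^3L\rceil$. Then $\log K=(1-o(1))\log L$ and $(2K+1)\log K=O(L/\log^2L)$.
\end{proof}

\end{document}
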